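# Sharp Limits of Temporal Rewiring in Spatiotemporal Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep causal convolutions weight distant inputs more than recent ones. This temporal sink carries over to spatiotemporal graph neural networks (STGNNs), and rewiring the temporal graph has been proposed as a remedy. We determine how much rewiring can achieve when every time step is read out. Suppose that $L$ layers process a window that takes $n$ hops to cross, and call *imbalance* the largest ratio between the influences of two inputs on one readout. If the layers remain convolutions, the optimal imbalance is $\exp((1/e+o(1))n)$. If they may use arbitrary position-dependent weights and form $k$ runs of identical topologies, it is

$$\exp\left(\Big(\frac{\pi^2}{12}+o(1)\Big)\frac{n}{k\log(L/n)}\right).$$

Both laws hold as $L/n\to\infty$, up to factors polynomial in the window length, and are attained by explicit constructions. In particular, for a fixed kernel size, no normalization shared across layers removes the sink at polynomial depth.

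## 1 Introduction

STGNNs combine message passing on a graph with a sequence model, often a temporal convolutional network (TCN). Marisca et al. [1] extended the sensitivity analysis of over-squashing [2, 3] to these models. They found that repeated causal convolutions let old inputs overwhelm the most recent one.

Their result has two hypotheses: the temporal topology is Toeplitz, and it is the same in every layer. They proposed one remedy for each. Row normalization breaks the Toeplitz structure, but balances only the last readout. Dilation changes the topology between layers, but the sink returns when the dilation rate is reset. This leaves open whether a better rewiring could serve tasks, such as imputation, that need an output at every time step.

We answer this question by optimizing over all nonnegative rewirings. Our contributions are:

1. We find the optimal imbalance of convolutional topologies. To leading order, changing the kernel from layer to layer gains nothing. (Section 4.1)
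2. We find the optimal imbalance of arbitrary topologies as a function of depth, span and the number of topology changes, including the leading constant. The sink survives without the Toeplitz hypothesis. (Section 4.2)
3. We derive the span, depth or number of changes that any remedy needs, and transfer these limits to STGNNs. (Section 5)

## 2 Background

**Problem setting.** We follow the indexing of [1]. A window has $T\ge2$ positions, and position $i\in\{0,\dots,T-1\}$ is time step $t-i$. A *temporal topology* is a nonnegative lower-triangular matrix $\mathbf R\in\mathbb R^{T\times T}$, where $\mathbf R_{ij}$ weights the edge from $i$ to $j$. A *stack* $\mathbf R^{(1)},\dots,\mathbf R^{(L)}$ defines the TCN

$$\mathbf h^{(l)}_{t-j}=\sigma\Big(\sum_{i\ge j}\mathbf R^{(l)}_{ij}\,\mathbf W^{(l)}_{i-j}\,\mathbf h^{(l-1)}_{t-i}\Big).$$

Thus $L$ counts temporal layers. The *influence matrix* is $\mathbf M=\mathbf R^{(1)}\cdots\mathbf R^{(L)}$. Logarithms are natural.

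**Over-squashing in TCNs.** The influence matrix is the topological factor in the following bound.

**Theorem 2.1** (from Marisca et al. [1, Section 4]). *If $\|\mathbf W^{(l)}_p\|\le\mathsf w$ for all $l,p$ and $|\sigma'|\le c_\sigma$, then*

$$\Big\|\partial\mathbf h^{(L)}_{t-j}\big/\partial\mathbf h^{(0)}_{t-i}\Big\|\le(c_\sigma\mathsf w)^L\,\mathbf M_{ij}.$$

A standard convolution with kernel size $P\ge2$ has $\mathbf R_{ij}=1$ for $0\le i-j<P$ and zeros elsewhere. For fixed $T$ and $i>j$, it satisfies $(\mathbf R^L)_{j0}/(\mathbf R^L)_{i0}\to0$ as $L\to\infty$. For the normalized matrix $\mathbf R_N=\mathrm{diag}(\mathbf R\mathbf 1)^{-1}\mathbf R$, column $0$ of $\mathbf R_N^L$ instead tends to the all-ones vector [1].

## 3 Information propagation in rewired TCNs

Column $j$ of $\mathbf M$ describes how readout $j$ weights the inputs available to it. We define the *imbalance*

$$\kappa=\max_j\ \max_{i,i'\ge j}\ \frac{\mathbf M_{ij}}{\mathbf M_{i'j}},$$

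with $\kappa=\infty$ if any of these entries vanishes. Rescaling a readout does not change $\kappa$.

**Relation to actual Jacobians.** Let $\sigma$ be the identity and let $d$ be the width. Theorem 2.1 is an equality when all filters equal $\mathsf w\mathbf I$. If the filters instead have independent $\mathcal N(0,1/d)$ entries, the mean squared Frobenius norm of the Jacobian is

$$d\,\big((\mathbf R^{(1)}\circ\mathbf R^{(1)})\cdots(\mathbf R^{(L)}\circ\mathbf R^{(L)})\big)_{ij},$$

where $\circ$ is the entrywise product. Indeed, two distinct walks from $i$ to $j$ use different filters in some layer, so their cross term has mean zero. Entrywise squaring maps each class of stacks studied below onto itself. Our results therefore also give the optimal imbalance of mean squared Jacobians at this initialization.

**Resources of a rewiring.** A stack has *span* at most $D$, where $1\le D<T$, if all its entries with $i-j>D$ vanish. Crossing the window then takes at least

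$$n=\lceil (T-1)/D\rceil$$

hops, so we assume $L\ge n$. A *run* is a block of consecutive layers with the same topology. The filters $\mathbf W$ need not be shared within a run.

Standard and row-normalized convolutions have span $P-1$ and one run. For $P=2$ and $L\ge T$, both satisfy $\kappa\ge\binom{L}{T-2}$, because $\mathbf R_N=\mathbf R/2$ on the positions $i\ge1$.

At the other extreme, $n$ runs can give $\kappa=1$ at depth $n$ through a sequential scan. Divide the window into $n$ intervals of at most $D+1$ positions, with consecutive intervals sharing an endpoint. Layer $l$ computes prefix sums on the $l$-th oldest interval and is the identity elsewhere. The next section determines what lies between these extremes.

## 4 Limits of rewiring in TCNs

### 4.1 Convolutional topologies

We first keep the Toeplitz structure and allow a different kernel in every layer. This covers all dilation schedules, tap weights and identity skip connections within the given span.

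**Proposition 4.1.** *Every stack of Toeplitz topologies of span at most $D$ satisfies*

$$\log\kappa\ge\frac{n-1}{e}-\log(2T).$$

*If $L\ge2n$, some such stack with a single run satisfies $\log\kappa\le n/e+n^2/L+O(\log T)$.*

See Appendix A.1 for the proof. **Once the span is capped, no dilation schedule avoids an exponential imbalance.**

### 4.2 Arbitrary topologies

Our main result allows every edge and every self-loop to have its own weight.

**Theorem 4.2.** *Let $1\le k\le n\le L$, and consider stacks of $L$ layers with span at most $D$ and at most $k$ runs.*

*(a) For every $\eta>0$ there is a constant $C$, depending only on $\eta$, such that every such stack satisfies*

$$\log\kappa\ \ge\ \Big(\frac{\pi^2}{12}-\eta\Big)\frac{n}{k\,(\log(L/n)+C)}-\log T-C .$$

*(b) If $L\ge32n$, some such stack satisfies, with an absolute implied constant,*

$$\log\kappa\ \le\ \frac{\pi^2}{12}\cdot\frac{n}{k\log(L/(16n))}+O(\log T).$$

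See Appendices A.2–A.4 for the proof. The table illustrates the results for kernel size $2$ and depth $L=T^2$, up to factors $1+o(1)$.

| Topology | $\log\kappa$ |
|---|---|
| Standard or row-normalized convolution [1] | at least $T\log T$ |
| Best convolutions, any number of runs | $T/e$ |
| Best single topology | $\pi^2T/(12\log T)$ |
| Best stack with $k=o(T/\log^2T)$ runs | $\pi^2T/(12k\log T)$ |

**Repeating a local causal topology forces a large imbalance, whatever its weights.** For an optimized topology, extra depth reduces the exponent, but only by a logarithmic factor.

The proof of (a) uses only the ratios $\mathbf M_{00}/\mathbf M_{T-1,0}$ and $\mathbf M_{ij}/\mathbf M_{jj}$. So either the last readout loses the oldest input, or some readout loses its own current input. These are the failures probed by the CopyFirst and CopyLast tasks of [1]. The span is used only to ensure that every path from $T-1$ to $0$ has at least $n$ edges, so (a) holds for any temporal graph with that property.

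**Where the constant comes from.** Scale the self-loop weights along a path so that the largest is $1$. Unless they rise and then fall, up to a small error, cutting the path once already exposes a large imbalance. On each of the two slopes, their distances from $1$ cover a logarithmic range of about $\log(L/n)$. Two weights at logarithmic separation $s$ contribute $-\log(1-e^{-s})$ to $\log\kappa$. This function is convex, so equal spacing is optimal. Its integral is $\pi^2/6$, and sharing the path between two slopes halves the constant.

## 5 Limits of rewiring in STGNNs

For message-passing TCNs, the bound in [1, Theorem 5.1] is a product of a model factor, a spatial factor and a temporal factor. Its inductive proof applies unchanged to layer-dependent temporal topologies, with $\mathbf M_{ij}$ as the temporal factor. For a fixed pair of nodes, the other factors cancel in ratios between time steps. Our limits on this bound therefore hold for every spatial graph, and for both time-then-space and time-and-space designs.

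**Cost of a polynomial imbalance.** Suppose we require only $\kappa\le T^{O(1)}$. For $L\ge32n$, Theorem 4.2 shows that this is achievable exactly when

$$k\,D\,\log(L/n)=\Omega(T/\log T).$$

With bounded span and a bounded number of runs, the depth must be $\exp(\Omega(T/\log T))$. At polynomial depth, one needs $kD=\Omega(T/\log^2T)$.

**Combining the two remedies.** Suppose the stack has period $p$, where $p$ divides $L$. An example is a normalized dilated stack whose dilation is reset every $p$ layers. Multiplying out one period gives a single run of $L/p$ layers, whose span is at most the sum of the spans in a period. Theorem 4.2(a) then applies with $k=1$.

## 6 Related work

Over-squashing was identified in [2] and studied through Jacobians in [3]. The closest work is [1], from which we take the model, the influence matrix and the idea of temporal rewiring. Its sink result concerns one fixed Toeplitz matrix as depth tends to infinity. Luo et al. [4] studied effective receptive fields through products of generating polynomials, a representation we use for Proposition 4.1.

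For Transformers, position bias has been derived for causal and sliding-window attention [5, 6], with residual connections [7, 8], and for temporal attention [9]. Vitvitskyi et al. [10] design feedforward graphs using mixing time and fidelity. We know of no earlier result that determines the optimal imbalance at all readouts over all position-dependent weights.

The expansion of a power of a triangular matrix over paths is classical [11, Chapter 4]. Our geometrically spaced self-loops borrow an idea from Newman's rational approximation of $|x|$ [12].

## 7 Conclusions

We determined the best balance that temporal rewiring can provide at all readouts, including the constant in the exponent. Position-dependent weights improve on convolutions by a logarithmic factor in that exponent. At polynomial depth, a larger gain requires longer edges or repeated changes to a non-Toeplitz topology.

**Limitations and future work.** The results are asymptotic, and we report no experiments. They concern the influence matrix and the Jacobians described in Section 3. Trained filters can use signs and channels to produce other sensitivity profiles. The lower bounds do not apply when only the last readout matters. Our construction gives very different gains to different readouts, so using it would require rescaling them. The additive $O(\log T)$ term leaves the exact cost of a constant imbalance open.

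## Appendix A: Proofs

We treat convolutions first. We then prove an inequality for a single path, sum it over paths to obtain the general lower bound, and give the matching construction.

### A.1 Imbalance of convolutional topologies

**Proof of Proposition 4.1.** *Lower bound.* Assume $\kappa<\infty$ and scale each layer to have diagonal $1$. Layer $l$ corresponds to a polynomial $f_l$ of degree at most $D$, with nonnegative coefficients and $f_l(0)=1$. Write $f=\prod_lf_l=\sum_ia_iz^i$, so that $\mathbf M_{ij}=a_{i-j}$. Put $\tau=T-1$ and $A=\max_{i\le\tau}a_i$. Then $\kappa\ge A$ and $\kappa\ge A/a_\tau$.

The distribution $a_iz^i/f(z)$ has mean $\mu(z)=zf'(z)/f(z)$. If $0<z\le1$ and $\mu(z)\le\tau/2$, Markov's inequality gives $f(z)\le2TA$.

If $\mu(1)>\tau/2$, choose $z<1$ with $\mu(z)=\tau/2$. Since $zf_l'\le D(f_l-1)$,

$$\tau/2\le D\sum_l\big(1-1/f_l(z)\big)\le D\log f(z)\le D\log(2T\kappa).$$

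If $\mu(1)\le\tau/2$, Bernoulli's inequality gives $f_l(e^{1/D})\le1+e(f_l(1)-1)\le f_l(1)^e$. Hence $a_\tau e^{\tau/D}\le f(1)^e\le(2TA)^e$, and

$$\kappa^e\ge A^e/a_\tau\ge e^{\tau/D}(2T)^{-e}.$$

In both cases $\log(2T\kappa)\ge\tau/(eD)\ge(n-1)/e$.

*Upper bound.* Put $s=n/e$ and use in every layer

$$f_l(z)=1+\frac{z+\dots+z^{D-1}}{TL}+\frac sLz^D .$$

All coefficients of $f$ are at most $f(1)\le e^{s+1}$. For $i\le\tau$, let $q=\lfloor i/D\rfloor\le n\le L/2$. Choosing $z^D$ from $q$ factors, and the remaining power of $z$ from at most one further factor, gives

$$a_i\ge\frac1{2T}\binom Lq\Big(\frac sL\Big)^q\ge\frac{e^{-n^2/L}}{2T}\cdot\frac{s^q}{q!}.$$

The sequence $s^q/q!$ is log-concave, so on $0\le q\le n$ it is at least $\min(1,s^n/n!)\ge1/(e\sqrt n)$. ∎

### A.2 Cutting a single path

Fix a run of $\ell$ layers. Consider a path with $r\le\ell$ edges and positive self-loop weights $\lambda=(\lambda_0,\dots,\lambda_r)$. The total weight of the $\ell$-step walks that follow this path is the product of its edge weights times

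$$H(\lambda)=\sum_{\substack{u_0+\dots+u_r=\ell-r\\u_i\ge0}}\ \prod_i\lambda_i^{u_i}.$$

Here $u_i$ counts the steps spent waiting at vertex $i$. Let $(U_0,\dots,U_r)$ be random, with probabilities proportional to these monomials. For a shorter tuple, $H$ and $U$ are defined with the same $\ell$ and with that tuple's own number of edges.

**Lemma A.1.**

*(a) If a subtuple $\beta$ of $\lambda$ has maximum $\mu$, and every omitted entry is smaller than $\mu$, then*

$$H(\lambda)\le H(\beta)\prod_{i\text{ omitted}}(\mu-\lambda_i)^{-1}.$$

*(b) Let $o$ be an index with $\lambda_o\le1$. If $\ell\ge2r$ and $y_i\ge\max(\lambda_o-\lambda_i,\,2r/\ell)$ for all $i\ne o$, then*

$$H(\lambda)\ge\tfrac12\lambda_o^\ell\prod_{i\ne o}y_i^{-1}.$$

*(c) If $\lambda_i\ge\lambda_c$ for some $i\neq c$, then $\Pr[U_c\ge\ell/2]\le(\lambda_c/\lambda_i)^{\ell/2}$.*

*(d) If $\lambda_c$ and $\nu$ other entries lie in $[\rho,1]$, where $\rho>0$, then $\Pr[U_c\ge\ell/2]\le\rho^{-\ell}2^{-\nu}$.*

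*Proof.* (a) Let $h_s$ denote the sum of all monomials of degree $s$, and let $\alpha$ be the tuple of the $q$ omitted entries. Then

$$H(\lambda)=\sum_sh_s(\alpha)h_{\ell-r-s}(\beta),\qquad H(\beta)=h_{\ell-r+q}(\beta)\ge\mu^{s+q}h_{\ell-r-s}(\beta).$$

The claim follows from $\sum_{s\ge0}h_s(\alpha)\mu^{-s-q}=\prod_{i\text{ omitted}}(\mu-\lambda_i)^{-1}$.

(b) For $i\ne o$, put $p_i=\min(1,y_i/\lambda_o)\ge2r/\ell$ and decrease $\lambda_i$ to $\lambda_o(1-p_i)$. Let $X_i$ be independent geometric variables on $\{1,2,\dots\}$ with means $1/p_i$. Then

$$H(\lambda)\ge\lambda_o^\ell\prod_{i\ne o}(\lambda_op_i)^{-1}\Pr\Big[\sum_{i\ne o} X_i\le\ell\Big].$$

We have $\lambda_op_i\le y_i$, and the probability is at least $1/2$ by Markov's inequality.

(c) Moving $\lceil\ell/2\rceil$ waiting steps from $c$ to $i$ is injective and multiplies the weight by at least $(\lambda_i/\lambda_c)^{\ell/2}$.

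(d) Condition on the waiting times outside these $\nu+1$ entries. The remaining ones form a weak composition of some $N$ with $N+\nu\le\ell$, and their monomials lie in $[\rho^\ell,1]$. Put $s=\lceil\ell/2\rceil$. The fraction of compositions with $u_c\ge s$ is zero if $N<s$. Otherwise it is $\prod_{j=1}^\nu(1-s/(N+j))\le2^{-\nu}$. ∎

Cutting at indices $0<c_1<\dots<c_m<r$ divides $\lambda$ into segments $\beta_0,\dots,\beta_m$, with consecutive segments sharing an endpoint. Define the *gain* of the cuts by

$$G=\frac{\prod_{a=0}^mH(\beta_a)}{H(\lambda)\prod_{a=1}^m\lambda_{c_a}^\ell}.$$

The gain is unchanged when $\lambda$ is scaled.

For a single cut $c$, let $U$ and $U'$ be the waiting times at $c$ in the two segments, drawn independently. Pairs of monomials with $U+U'\ge\ell$ correspond bijectively to the monomials of $H(\lambda)$, by setting $u_c=U+U'-\ell$. Therefore

$$1/G=\Pr[U+U'\ge\ell]\le\Pr[U\ge\ell/2]+\Pr[U'\ge\ell/2].\tag{1}$$

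**Lemma A.2** (Cutting lemma). *For every $\eta>0$ there is $C_0$ with the following property. If $\Lambda\ge C_0$, $r/\Lambda\ge C_0$ and $r\le\ell\le re^\Lambda$, then every positive tuple $(\lambda_0,\dots,\lambda_r)$ admits $m\ge1$ cuts with*

$$\log G\ge(m+2)\Big(\frac{\pi^2}{12}-\eta\Big)\frac r\Lambda .$$

*Proof.* Scale so that $\max_i\lambda_i=1$. Put $x_i=1-\lambda_i$ and $g=r/\Lambda$. Fix $B\ge4$ and set

$$b=\lceil Bg\rceil,\qquad\delta=2b/\ell,\qquad\theta=2B\delta,\qquad\varepsilon=-\log(1-1/B).$$

Below, $o(1)$ refers to $C_0\to\infty$ with $B$ fixed. For large $C_0$ we have $\theta\le8B^2/\Lambda\le1/4$, and in particular $\ell\ge2b$.

If some single cut has $\log G\ge3g$, we are done. By (1), we may therefore assume that

$$\max\big(\Pr[U\ge\ell/2],\ \Pr[U'\ge\ell/2]\big)>e^{-4g}\quad\text{for every single cut.}\tag{2}$$

*Step 1: the tuple is nearly unimodal.* For $i<c<j$ we have

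$$x_c\le\max(x_i,x_j)+\delta.\tag{3}$$

Otherwise $\lambda_c/\lambda_i$ and $\lambda_c/\lambda_j$ are both at most $1-\delta$. Lemma A.1(c) then bounds both probabilities in (2) by $e^{-\delta\ell/2}=e^{-b}\le e^{-4g}$, a contradiction.

*Step 2: the peak is short.* Let $p$ and $q$ be the first and last indices with $x_i\le\theta$. By (3), $x_i\le2\theta$ on $[p,q]$. If $\nu=\lfloor(q-p)/2\rfloor\ge1$, cut at $p+\nu$. Applying Lemma A.1(d) to both segments, (2) gives

$$e^{-4g}<(1-2\theta)^{-\ell}2^{-\nu}\le e^{16Bb}2^{-\nu}.$$

Hence $q-p=O(B^2g)=o(r)$.

*Step 3: cutting the slopes.* Choose a residue modulo $b$, and cut at all indices in that residue class with $0<c<p$ or $q<c<r$. There are $m\le r/b+1$ cuts. One segment contains $[p,q]$. Every other segment lies just outside a unique cut $c$; call its index set $S_c$. This segment has at most $b$ edges, and the sets $S_c\setminus\{c\}$ partition the indices outside the central segment.

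For $i\in S_c\setminus\{c\}$, inequality (3), with $p$ or $q$ as the third index, gives $x_c\le x_i+\delta$. Also $2\delta=\theta/B<x_c/B$. Thus $y_i=x_i-x_c+2\delta$ satisfies

$$\delta\le y_i\le x_i-e^{-\varepsilon}x_c.$$

Apply Lemma A.1(a) with the central segment as $\beta$ and $\mu=1$. Apply Lemma A.1(b) to each outer segment, with $o=c$ and these $y_i$. Writing $K(s)=-\log(1-e^{-s})$, we obtain

$$\log G\ge\sum_c\ \sum_{i\in S_c\setminus\{c\}}K\Big(\varepsilon+\log\frac{x_i}{x_c}\Big)-m\log2.\tag{4}$$

All arguments of $K$ are positive because $x_i-e^{-\varepsilon}x_c\ge\delta$.

*Step 4: averaging over residues.* Let $I=\{c:b\le c<p\}\cup\{c:q<c\le r-b\}$. By Step 2, $|I|=(1-o(1))r$. Each $c\in I$ is a cut for exactly one residue, and its outer segment then has exactly $b$ edges.

For $1\le j\le b$, let $c[j]$ be the index $j$ steps outward from $c$. On the slopes $\theta<x_i<1$, and $1/\theta\le\ell/g\le\Lambda e^\Lambda$. Telescoping on each slope gives

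$$\frac1{|I|}\sum_{c\in I}\log\frac{x_{c[j]}}{x_c}\le j\tau,\qquad\text{where }\tau=\frac{2(\Lambda+\log\Lambda)}{|I|}.$$

Note that $2/g\le\tau=(2+o(1))/g$, so $b\tau\ge2B$. The function $K$ is positive, decreasing and convex. By Jensen's inequality, the double sums in (4), added over all $b$ residues, total at least

$$|I|\sum_{j=1}^bK(\varepsilon+j\tau)\ge\frac{|I|}\tau\int_{\varepsilon+\tau}^{2B}K(s)\,ds.$$

Some residue receives at least a fraction $1/b$ of this positive total. For that residue $m\ge1$, and

$$\frac{\log G}{m+2}\ge\frac{|I|}{(r+3b)\tau}\int_{\varepsilon+\tau}^{2B}K-\log2=g\Big(\frac12\int_\varepsilon^{2B}K-o(1)\Big).$$

Finally, $\int_0^\infty K=\sum_{j\ge1}j^{-2}=\pi^2/6$. Choose $B$ large, and then $C_0$ large. ∎

### A.3 Lower bound for arbitrary topologies

**Proof of Theorem 4.2(a).** Assume $\eta<1/2$ and $\kappa<\infty$. Then all self-loop weights are positive. By splitting runs, we may assume there are exactly $k$, of lengths $\ell_1,\dots,\ell_k$. With $C_0$ from Lemma A.2, put

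$$\Lambda=\log\frac L{\eta n}+C_0,\qquad g=\frac{(1-\eta)n}{k\Lambda},\qquad\Gamma=\Big(\frac{\pi^2}{12}-\eta\Big)g.$$

It suffices to show $\log\kappa\ge\Gamma-\log T-C_0$, which gives the theorem with $2\eta$ in place of $\eta$. This is trivial if $g<C_0$, so assume $g\ge C_0$.

A *route* is a strictly decreasing path of positions, together with a nondecreasing assignment of its edges to runs. Its weight $\mathrm{wt}$ is the total weight of the $L$-step walks that follow it. This is the product of its edge weights and one factor $H$ for each run. The entry $\mathbf M_{ij}$ is the total weight of the routes from $i$ to $j$.

Let $\omega$ be a route of positive weight from $T-1$ to $0$, with $r_s\le\ell_s$ edges in run $s$. Since $\sum_sr_s\ge n$, some $s$ satisfies

$$r_s\ge(1-\eta)n/k+\eta n\ell_s/L.$$

For this $s$ we have $r_s/\Lambda\ge g$ and $\ell_s\le r_se^\Lambda$. Lemma A.2, applied to the part of $\omega$ in run $s$, gives cut positions $v_1>\dots>v_m$ with $G\ge e^{\Gamma(m+2)}$.

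Put $v_0=T-1$ and $v_{m+1}=0$. Let $\omega_a$ be the part of $\omega$ from $v_a$ to $v_{a+1}$, with each edge kept in its original run. Each $\omega_a$ is itself a route through all $L$ layers. In every run other than $s$, one of these routes follows $\omega$, and the other $m$ wait at $v_1,\dots,v_m$, one at each position. Since $\mathbf M_{vv}=\prod_l\mathbf R^{(l)}_{vv}$, the definition of the gain yields

$$\prod_{a=0}^m\mathrm{wt}(\omega_a)=G\cdot\mathrm{wt}(\omega)\prod_{a=1}^m\mathbf M_{v_av_a}.$$

The tuple $(\omega_0,\dots,\omega_m)$ determines $\omega$. Summing over $\omega$ therefore gives

$$\frac1\kappa\le\frac{\mathbf M_{T-1,0}}{\mathbf M_{00}}\le\sum_{m\ge1}e^{-\Gamma(m+2)}\sum_{v_1>\dots>v_m}\ \prod_{a=0}^m\frac{\mathbf M_{v_av_{a+1}}}{\mathbf M_{v_{a+1}v_{a+1}}}.$$

Each ratio in the product is at most $\kappa$, so

$$1\le\sum_{m\ge1}\binom Tm\big(\kappa e^{-\Gamma}\big)^{m+2}.$$

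If $\kappa\le e^\Gamma/T$, the right side is at most $T^{-2}(1+1/T)^T<1$. Hence $\kappa>e^\Gamma/T$. ∎

### A.4 An optimal rewiring

**Proof of Theorem 4.2(b).** Choose $n+1$ *anchor* positions from $T-1$ down to $0$, with gaps at most $D$. Divide the $n$ gaps into $k$ consecutive *pieces*, and the $L$ layers into $k$ runs, both as evenly as possible. Run $s$ will act on the $s$-th oldest piece and be the identity elsewhere. Put

$$\theta=\frac{16n}L\le\frac12,\qquad Q=\exp\Big(\frac{\pi^2\lceil n/k\rceil}{12\log(1/\theta)}\Big).$$

It suffices to achieve $\kappa\le T^{O(1)}Q$. Fix a piece with anchors $z_0>\dots>z_r$, and let its run have length $\ell$. Since $r\le2n/k$ and $\ell\ge L/(2k)$, we have $\theta\ge4r/\ell$.

*Step 1: self-loop weights.* Let $c=\lfloor r/2\rfloor$ and $\gamma=(2/r)\log(1/\theta)$. Set

$$x_c=0,\qquad x_a=\theta e^{\gamma(|a-c|-1)}\ \ (a\ne c),\qquad\lambda_a=1-x_a>0.$$

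For $a\le a'$, let $o$ be the index in $[a,a']$ nearest to $c$. It carries the largest weight in that interval. Define

$$Z(a,a')=H(\lambda_a,\dots,\lambda_{a'})\,\lambda_o^{-\ell}\prod_{i\in[a,a']\setminus\{o\}}x_i .$$

We need three properties.

**(Z1)** *We have $1/2\le Z(a,a')\le Q$, and $Z(a,a')\le1$ if $a\le c\le a'$.*

The lower bound is Lemma A.1(b) with $y_i=x_i$. Lemma A.1(a) gives $Z\le\prod_{i\ne o}x_i/(x_i-x_o)$. This equals $1$ if $o=c$. Otherwise its logarithm is at most $\sum_{j\ge1}K(\gamma j)\le\pi^2/(6\gamma)\le\log Q$.

**(Z2)** *If $a'<c$, then $Z(a,a')\le2Z(0,a')$.*

Let $X_i$ be independent geometric variables on $\{1,2,\dots\}$ with means $1/x_i$. Put $S=X_a+\dots+X_{a'}$ and $S'=X_0+\dots+X_{a-1}$. Then

$$\frac{Z(0,a')}{Z(a,a')}=\frac{\Pr[S+S'=\ell+1]}{\Pr[S=\ell+1]}.$$

Both $S$ and $S'$ have mean at most $r/\theta\le\ell/4$. Convolution preserves log-concavity of nonnegative sequences without internal zeros [13], so the law of $S$ is unimodal. Its probabilities are nondecreasing up to the mode, so the mode is at most $2\,\mathbb ES\le\ell/2$. The probabilities are therefore nonincreasing beyond $\ell/2$, and the ratio is at least $\Pr[S'\le\ell/2]\ge1/2$.

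**(Z3)** *There are positive functions $F,F'$ with $H(\lambda_a,\dots,\lambda_{a'})=Z(a,a')F(a)F'(a')$.*

Let $\tilde x_c=1$ and $\tilde x_i=x_i$ otherwise, and put $\phi(i)=\lambda_i^\ell\tilde x_i$. Then $H/Z=\phi(o)/\prod_{i=a}^{a'}\tilde x_i$. The denominator is a quotient of prefix products. Since $\phi(c)=1$, the numerator equals $\phi(\max(a,c))\,\phi(\min(a',c))$.

*Step 2: the topology on a piece.* Place $z_a$ in group $a$. Place the positions strictly between $z_a$ and $z_{a+1}$ in group $a$ if $a<c$, and in group $a+1$ otherwise. Define $\mathbf R$ by the following edges, all of span at most $D$:

- Each position in group $a$ has a self-loop of weight $\lambda_a$.
- Each pair $i>j$ in group $a$ has an *internal edge* of weight $\lambda_a/(T^2\ell)$.
- For $a<c$, each position in group $a$ has an edge of weight $1$ to $z_{a+1}$.
- For $c\le a<r$, the anchor $z_a$ has an edge of weight $1$ to each position in group $a+1$.

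Let $i\ge j$ lie in groups $a\le a'$, and write $H=H(\lambda_a,\dots,\lambda_{a'})$. We claim that

$$H/(2T^3)\le(\mathbf R^\ell)_{ij}\le eH.\tag{5}$$

Recording only the groups visited maps each walk from $i$ to $j$ to a monomial of $H$. Given the monomial, the walk is determined by the times and endpoints of its internal edges, because in a group where it uses none it sits at $i$, at $j$ or at the anchor. The walks above one monomial thus have total weight at most that monomial times

$$\sum_q\binom\ell qT^{2q}(T^2\ell)^{-q}\le e.$$

For the lower bound, an internal edge is needed only in three cases:

- $a=a'$ and $i\ne j$;
- $c<a<a'$ and $i\ne z_a$;
- $a<a'<c$ and $j\ne z_{a'}$.

Outside these cases, every monomial is the weight of a walk. In each of the three cases, one internal edge in group $o$ suffices, and it can replace any waiting step there. So $(\mathbf R^\ell)_{ij}\ge H\,\mathbb E[U_o]/(T^2\ell)$. Since $\lambda_o$ is the largest weight, pairing monomials that differ by swapping two exponents shows that $U_o$ has the largest mean. Hence $\mathbb E[U_o]\ge(\ell-r)/(r+1)\ge\ell/(2T)$, which proves (5).

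*Step 3: rescaling.* Write $\asymp$ for equality up to factors $T^{O(1)}$. By (5) and (Z3),

$$(\mathbf R^\ell)_{ij}=Z_{ij}F(a)F'(a')\quad\text{with}\quad Z_{ij}\asymp Z(a,a').$$

Let $f(i)=Q$ on groups $a\le c$ and $f(i)=1$ on groups $a>c$, except that $f(z_0)=Z_{z_rz_r}/Z_{z_0z_r}$. We have $f(z_0)\asymp1$, by (Z1) and $Z(r,r)=1$. Let $\Delta$ be diagonal, with entry $f(i)/F(a)$ at a position $i$ of group $a$.

The run uses the topology $\lambda_r^{-1}\Delta\mathbf R\Delta^{-1}$, which has the same support as $\mathbf R$. Its $\ell$-th power $\mathbf N$ has entries $f(i)Z_{ij}$ times a function of $j$ alone. The scalar $\lambda_r^{-1}$ and the choice of $f(z_0)$ give

$$\mathbf N_{z_0z_r}=\mathbf N_{z_rz_r}=1.\tag{6}$$

Moreover, for all $i\ge j$ in the piece,

$$T^{-O(1)}\le\mathbf N_{ij}/\mathbf N_{z_0j}\le T^{O(1)}Q.\tag{7}$$

This is trivial for $i=z_0$. Otherwise there are three cases:

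- If $a\le c\le a'$, the ratio is $\asymp Q$ by (Z1).
- If $a>c$, it is $\asymp Z(a,a')$, which lies in $[1/2,Q]$ by (Z1).
- If $a'<c$, it is $\asymp QZ(a,a')/Z(0,a')$, which lies in $[1/2,2Q]$ by (Z1) and (Z2).

*Step 4: joining the pieces.* Fix a readout $j$. Take the last piece containing it, with matrix $\mathbf N$ and oldest anchor $z_0$. If $i\ge j$ lies in this piece, then $\mathbf M_{ij}=\mathbf N_{ij}$, using (6) for the preceding piece, if any, when $i=z_0$.

Otherwise $i$ lies in an earlier piece, with matrix $\mathbf N'$ and anchors $z'_0>\dots>z'_{r'}$. By (6), crossing each intermediate piece contributes a factor $1$, and

$$\frac{\mathbf M_{ij}}{\mathbf N_{z_0j}}=\mathbf N'_{iz'_{r'}}=\frac{\mathbf N'_{iz'_{r'}}}{\mathbf N'_{z'_0z'_{r'}}}.$$

In both cases, (7) places $\mathbf M_{ij}/\mathbf N_{z_0j}$ between $T^{-O(1)}$ and $T^{O(1)}Q$. Hence $\kappa\le T^{O(1)}Q$. ∎
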